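# Sharp Limits on Two-Point Instance Optimality for Private Density Estimation in the Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A demanding test for a private density estimator is to compete, on every distribution $P$, with an algorithm that is told that the data come from $P$ or from one nearby alternative. Feldman, McMillan, Sivakumar and Talwar met this two-point benchmark in the Wasserstein distance on the line, losing polylogarithmic factors in error and sample size. They asked whether such factors can be removed, and they regarded the benchmark as out of reach in higher dimensions.

We determine the optimal competitive ratio, up to constants, in every fixed dimension. With $n$ samples and $\varepsilon$-differential privacy, $n^{-1/3}\le\varepsilon\le1$, it is $\sqrt{\log n}+\log^{3/2}(1/\varepsilon)$ on the line, $\sqrt{\log n\,(\log n+1/\varepsilon)}$ in the plane, and $\sqrt n/(\varepsilon n)^{1/d}$ in dimension $d\ge3$. So the logarithms cannot be removed on the line, yet at constant $\varepsilon$ the benchmark is attainable in the plane up to a factor $\log n$. We also find the optimal trade-off with extra samples, and bound how many alternatives a neighborhood needs to allow a constant ratio. On finite metric spaces, a single packing quantity determines the ratio up to polylogarithmic factors.

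## 1 Introduction

Population maps and income histograms are estimates of low-dimensional distributions computed from sensitive records. The Wasserstein distance scores such an estimate by how far its mass lies from the right place. Worst-case rates say little about the concentrated distributions met in practice, so one would like guarantees that hold instance by instance.

Feldman, McMillan, Sivakumar and Talwar [FMST24] proposed two benchmarks for this purpose. In the weaker one, the competing algorithm knows the density up to a factor of 2. In the stronger one, it knows that the distribution is one of two candidates whose densities are within a factor of 2. Their algorithm on the line meets the stronger benchmark up to polylogarithmic factors. In the plane and beyond they use the weaker one, arguing that two distributions cannot express the difficulty of the problem there. They leave open whether the polylogarithmic losses are needed.

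We determine how far their two-point theorem can be improved, in its factors and in the spaces to which it applies.

### 1.1 Our Results

As in [FMST24], the *rate* $R_{\mathcal A,n}(P)$ is the least $t$ such that, on $n$ samples from $P$, the output of $\mathcal A$ is within Wasserstein distance $t$ of $P$ with probability at least $3/4$. Let $\mathcal N(P)=\{Q:P/2\le Q\le2P\}$. For $M\ge2$, define
$$\mathcal B_M(P)=\sup_{\substack{P\in\mathcal Q\subseteq\mathcal N(P)\\|\mathcal Q|\le M}}\ \inf_{\mathcal A'\ \varepsilon\text{-DP}}\ \max_{Q\in\mathcal Q}R_{\mathcal A',n}(Q).$$
The two-point benchmark is $\mathcal B_2$. We allow the estimator $L$ times as many samples as its competitor, and an additive error $\gamma$. The *optimal ratio* $\alpha^*$ is the infimum of all $\alpha\ge1$ for which some $\varepsilon$-DP algorithm satisfies
$$R_{\mathcal A,Ln}(P)\le\alpha\,\mathcal B_M(P)+\gamma\qquad\text{for every }P.$$

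**Theorem 1.1 (Euclidean cubes).** *Fix $d\ge1$ and $c\ge3$. Let $\mathcal X=[0,1]^d$, $\gamma=n^{-c}$ and $M=2$. For large $n$, all $n^{-1/3}\le\varepsilon\le1$ and all $1\le L\le n$,*
$$\alpha^*\asymp1+\begin{cases}\sqrt{\dfrac{\log n}{L}}+\dfrac{\log^{3/2}(1/\varepsilon)}{L}&d=1,\\[2mm]\sqrt{\dfrac{\log n\,(\log n+1/\varepsilon)}{L}}&d=2,\\[2mm]\dfrac{\sqrt n}{(\varepsilon Ln)^{1/d}}&d\ge3.\end{cases}$$
*The upper bounds hold whenever $\varepsilon n\ge C\log^2n$.*

On the line with constant $\varepsilon$, the best ratio without extra samples is $\Theta(\sqrt{\log n})$, and a constant ratio costs exactly $L=\Theta(\log n)$. For a guarantee that is uniform in $\varepsilon$, both quantities become $\Theta(\log^{3/2}n)$. The analysis in [FMST24] uses $L$ of order $\log^4n$.

In the plane with constant $\varepsilon$, the best ratio is $\Theta(\log n)$, and a constant ratio costs $L=\Theta(\log^2n)$. The stronger benchmark therefore covers geographic data. It becomes polynomially out of reach when $\varepsilon$ is polynomially small or $d\ge3$.

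Next we ask how much is gained by allowing more than two candidates.

**Theorem 1.2 (Longer lists).** *In the setting of Theorem 1.1, fix $\varepsilon$ and let $2\le M\le n$. For $d\in\{1,2\}$,*
$$\alpha^*\gtrsim1+\sqrt{\frac{(\log n)^d}{L\log M}}.$$
*This is tight for $d=2$, and tight up to an additive $O((\log\log n)/L)$ for $d=1$. For $d=2$ and all $M$ with $\log M\le n^{1/10}$, we also have $\alpha^*\gtrsim\sqrt{\log n/(L\log(2+\log M))}$.*

Keeping both $\alpha$ and $L$ bounded thus requires $n^{\Omega(1)}$ candidates on the line and $\exp(n^{\Omega(1)})$ candidates in the plane.

For a general space, let $\operatorname{sep}(S)$ be the least distance between distinct points of $S$, and put
$$\Phi=\max_{S\subseteq\mathcal X,\ 2\le|S|\le\varepsilon n}\ \frac{\operatorname{sep}(S)}{\operatorname{diam}(S)}\,\min\Big\{|S|,\sqrt{|S|/\varepsilon}\Big\}.$$

**Theorem 1.3 (Finite metric spaces).** *Suppose $2\le|\mathcal X|\le\Delta$, $\operatorname{diam}(\mathcal X)/\operatorname{sep}(\mathcal X)\le\Delta$ and $\varepsilon n\ge C\log^2\Delta$. For $M=2$, $L=1$ and $\gamma=0$,*
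$$\Phi\lesssim\alpha^*\lesssim\Phi\log^2n\,\log^{3/2}\Delta.$$
*Moreover, $\alpha^*\gtrsim\sqrt{\log|\mathcal X|}$ once $\varepsilon^2n\ge5\Delta^2\log\Delta$.*

By the last statement, no family of spaces of unbounded size admits a constant ratio. Our results concern neighborhoods of bounded cardinality. We do not determine the optimal ratio against all of $\mathcal N(P)$.

### 1.2 Techniques

**Lower Bounds:** A competitor with two candidates needs the mean of only one Lipschitz function. Its error is therefore controlled by the second moment of $P$. We place mass at $s$ distance scales so that each contributes equally to that moment. The competitor then pays for $\sqrt s$ scales, while a general estimator pays for all $s$. In the plane we put an optimal matching instance at each scale, which adds a second factor $\sqrt{\log n}$.

The term $\log^{3/2}(1/\varepsilon)$ has a different source. If most Haar coefficients of the error in the CDF were small, one could locate a small planted atom. Privacy forbids this, so the coefficients are logarithmically large at logarithmically many scales. A square function inequality adds up their contributions.

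**Upper Bounds:** We privately find a center, split the space into dyadic annuli around it, and discard the annuli with few samples. On each remaining annulus we run a worst-case estimator at a resolution matched to its mass. Moving mass from the annuli to the center produces the alternatives that certify near-optimality.

## 2 Preliminaries

Throughout, $0<\varepsilon\le1$, logarithms are in base 2, and $m=\log M$. Hidden constants depend only on $d$ and $c$, and on $\varepsilon$ in Theorem 1.2. The metric is $\rho$, and $B(o,r)$ is a closed ball.

For a signed measure $\mu$ of total mass zero, let $\|\mu\|=\sup\{\int f\,d\mu:f\text{ is 1-Lipschitz}\}$. The Wasserstein distance is $\mathcal W(P,Q)=\|P-Q\|$. On the line, $\|\mu\|$ is the $L_1$ norm of the CDF of $\mu$.

An algorithm is $\varepsilon$-DP if replacing one sample changes the probability of any event by a factor of at most $e^\varepsilon$. We use the Laplace mechanism, the exponential mechanism, composition and group privacy [DR14], and the following results.

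**Fact 2.1.**

(a) [Dud69, BL21] The empirical measure of $k$ samples from any distribution on $[0,1]^d$ has expected error $O(k^{-1/2})$ if $d=1$, $O(\sqrt{\log(2k)/k})$ if $d=2$, and $O(k^{-1/d})$ if $d\ge3$.

(b) [AKT84] For independent uniform points $x_i,y_i$ in the unit square, $\mathbb E\|\sum_{i\le k}(\delta_{x_i}-\delta_{y_i})\|\gtrsim\sqrt{k\log k}$.

(c) [Bur73] For $Z\in L_1[0,1)$ and a dyadic interval $I$, let $h_I(Z)$ be the mean of $Z$ on the right half of $I$ minus its mean on the left half. The set of $u$ with $\frac12(\sum_{I\ni u}h_I(Z)^2)^{1/2}>\lambda$ has measure at most $3\|Z\|_1/\lambda$.

(d) (Bernstein) If $k$ functions satisfy $|f|\le D$ and $\mathbb E_Qf^2\le v$, then the empirical measure $\hat Q$ of $n$ samples satisfies $\mathbb E\max_f|(\hat Q-Q)f|\lesssim\sqrt{v\log(2k)/n}+D\log(2k)/n$.

**Lemma 2.2 (Separated sets).** *Suppose $\rho(E_i,E_j)\ge\max(\lambda_i,\lambda_j)$ for $i\ne j$. Let $\mu=\sum_i\mu_i$ have total mass zero, with $\mu_i$ supported on $E_i$. Then $\|\mu\|\ge\frac12\sum_i\lambda_i|\mu_i(E_i)|$. If each $\mu_i$ has mass zero and $\operatorname{diam}E_i\le\lambda_i$, then $\|\mu\|\ge\sum_i\|\mu_i\|$.*

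*Proof.* A function that is 1-Lipschitz and bounded by $\lambda_i/2$ on each $E_i$ is 1-Lipschitz on their union, and so extends to $\mathcal X$. For the first claim take the constants $\pm\lambda_i/2$. For the second take optimal functions for the $\mu_i$, with centered ranges. ∎

Call $Q,Q'$ *$N$-close* if $N\chi^2(Q,Q')\le1/100$ or $\varepsilon N\,\mathrm{TV}(Q,Q')\le1/100$. The outputs of an $\varepsilon$-DP algorithm on $N$ samples from $Q$ and from $Q'$ are then within total variation $1/10$. In the first case this is Pinsker's inequality, and privacy is not needed. In the second, couple the samples and note that each replacement costs at most $e^\varepsilon-1\le2\varepsilon$.

**Lemma 2.3 (Assouad's method; cf. [ASZ21]).** *Let $Q_\sigma$ be indexed by a hypercube of signs, with adjacent members $N$-close. Suppose $\mathcal W(Q_\sigma,Q_{\sigma'})\ge\sum_{i:\sigma_i\ne\sigma'_i}w_i$. Then every $\varepsilon$-DP algorithm has $\max_\sigma R_{\mathcal A,N}(Q_\sigma)\ge\frac1{10}\sum_iw_i$.*

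*Proof.* Draw $\sigma$ uniformly and let $Q_{\hat\sigma}$ be the member nearest to the output. The error is at least $Z/2$, where $Z=\sum_iw_i\mathbf 1[\hat\sigma_i\ne\sigma_i]$. With $w=\sum_iw_i$ we have $Z\le w$ and $\mathbb EZ\ge0.45w$. Hence $\Pr[Z\ge0.2w]\ge0.25/0.8>1/4$. ∎

## 3 On the Two-Point Benchmark

### 3.1 What the Competitor Can Do

**Lemma 3.1.** *If $P$ is supported on a set of diameter $D$ that contains $o$, then*
$$\mathcal B_M(P)\lesssim\sqrt{\frac{m\,\mathbb E_P\rho(X,o)^2}{n}}+\frac{Dm}{\varepsilon n}.$$

*Proof.* We use private minimum-distance selection, as in [BKSW21]. For each pair in $\mathcal Q$, fix a 1-Lipschitz $f$ that attains their distance and has $f(o)=0$. Clipping $f$ to $[-D,D]$ does not change it on the common support.

Give a candidate $Q'$ the score $\max_f|(Q'-\hat Q)f|$, which has sensitivity at most $2D/n$. Select a low score with the exponential mechanism. The distance between two candidates is at most the sum of their scores. So on data from $Q\in\mathcal Q$, the expected error is at most
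$$2\,\mathbb E\max_f|(\hat Q-Q)f|+O\big(Dm/(\varepsilon n)\big).\tag{1}$$
Since $\mathbb E_Qf^2\le2\,\mathbb E_P\rho(X,o)^2$, Fact 2.1(d) and Markov's inequality finish the proof. ∎

### 3.2 What the Competitor Cannot Do

Given $o$ and $r>0$, let $r_j=2^jr$ and define the regions
$$A_1=B(o,r_1),\qquad A_j=B(o,r_j)\setminus B(o,r_{j-1})\quad(j\ge2).$$
Write $p_j=P(A_j)$. For $\kappa\ge1$, call $r$ *$\kappa$-tight* if there are two sets of $P$-mass at least $c_0$ at distance at least $r/\kappa$. Here $c_0>0$ is a constant fixed in Lemma 6.1.

**Lemma 3.2.** *Suppose $\varepsilon n\ge1$ and $P(B(o,r))\ge1/2$. Let $\mathcal J$ be a finite set of indices $j\ge2$, and let $g=\lceil|\mathcal J|/\lfloor m\rfloor\rceil$. Then*
$$\sum_{j\in\mathcal J}r_j\min\Big\{p_j,\sqrt{\frac{p_j}{gn}}\Big\}\lesssim\mathcal B_M(P),\qquad\sum_{j\in\mathcal J}r_j\min\Big\{p_j,\frac1{\varepsilon n}\Big\}\lesssim\mathcal B_2(P).$$
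*If $r$ is $\kappa$-tight, the index $1$ may be included at the cost of a factor $\kappa$.*

*Proof.* Losing a factor of 2, keep only the indices of one parity. The remaining $A_j$ and the set $E=B(o,r)$ satisfy Lemma 2.2, with $\lambda_j=r_j/4$ and $\lambda_E=0$.

For the first bound, let $a_j=\frac1{20}\min\{p_j,\sqrt{p_j/(gn)}\}$. Split the indices into at most $\lfloor m\rfloor$ groups of size at most $g$, and give each group a sign. When a group has sign $+1$, remove mass $a_j$ proportionally from each of its regions and add it proportionally to $E$. This gives at most $M$ members of $\mathcal N(P)$, including $P$. Summing over one group, adjacent members satisfy
$$\chi^2\le2\sum_j\frac{a_j^2}{p_j}+2\Big(\sum_ja_j\Big)^2\le4\sum_j\frac{a_j^2}{p_j}\le\frac1{100n}.$$
Lemma 2.3 applies with total weight $\frac18\sum_jr_ja_j$.

For the second bound, let $b_j=\min\{p_j,1/(\varepsilon n)\}$. Take indices in decreasing order until their $b_j$ sum to at least $1/(\varepsilon n)$ or none remain. Their sum is at most $2/(\varepsilon n)$. If the last index taken is $j^*$ and some remain, those contribute at most $r_{j^*}/(\varepsilon n)$ to $\sum_jr_jb_j$, which is at most the contribution of the indices taken. Use the indices taken as a single group, with $a_j=b_j/200$. The two resulting distributions are $n$-close by the total variation criterion, so Lemma 2.3 applies again.

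Finally, suppose $r$ is $\kappa$-tight. Move a small constant multiple of $\max\{n^{-1/2},1/(\varepsilon n)\}$ of mass proportionally from one of the two sets to the other. This gives an $n$-close member of $\mathcal N(P)$, so $\mathcal B_2(P)\gtrsim(r/\kappa)\max\{n^{-1/2},1/(\varepsilon n)\}$. That covers the term $j=1$ of both sums. ∎

## 4 Additional Related Work

**Two-Point Benchmarks:** These go back to Donoho and Liu [DL91] and Cai and Low [CL15]. McMillan, Smith and Ullman [MSU22] attain one privately for one-parameter exponential families. Compton and Valiant [CV25] study when two-point rates are attainable for location estimation. Both [FMST24] and Ye, Feldman and Talwar [YFT25] observe that two candidates are too few on large discrete alphabets. Theorem 1.3 identifies the geometry behind that observation. The proof of Lemma 3.2 adapts the one-dimensional perturbations of [FMST24] to annuli and to longer lists.

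**Estimation in Wasserstein Distance:** On the line, the empirical error is governed by $\int\sqrt{F(1-F)}$, which the variance does not control [BL19]. Lemma 5.1 turns this gap into a lower bound for all estimators on all spaces. Dyadic annuli are a standard tool for empirical measures [FG15]. Within an annulus we use the budget allocation of He, Vershynin and Zhu [HVZ23], and on the line the $\log^{3/2}$ noise bound of tree mechanisms [DNPR10, CSS11, BSV22]. Lee, Kim and Park [LKP26] prove a multiscale logarithmic lower bound for Wasserstein testing. The optimality statements in [BSV22, HVZ23, LKP26] are worst-case ones.

**Private Counting:** Lemma 5.2 combines a packing argument [HT10, DNPR10] with a random background, in the spirit of the reduction to data-independent noise in [BDKT12]. It is related to worst-case lower bounds for private prefix sums, such as that of Bairaktari and Larsen [BL26] for the maximum error. We need an $L_1$ bound for sampled data, on a family with a small two-point benchmark, and we prove it directly. We claim no priority for its consequences for worst-case counting.

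## 5 Lower Bounds on the Ratio

In this section $N=Ln$. We say that a family of distributions *forces error $T$* if every $\varepsilon$-DP algorithm has rate at least $T$ on some member, given $N$ samples. If in addition $\mathcal B_M\le b$ on the family and $\gamma\le T/2$, then $\alpha^*\ge T/(2b)$.

### 5.1 The Empirical Term

**Lemma 5.1.** *Let $S\subseteq\mathcal X$ have at least two points, separation $\eta$ and diameter $D$, and let $s=\lfloor\log|S|\rfloor$. Suppose $(D/\eta)^2(m+4s)\le\varepsilon^2n$. Then some family on $S$ forces error $\Omega(\eta\sqrt{s/N})$, even for non-private algorithms, and has $\mathcal B_M\lesssim\eta\sqrt{m/n}$.*

*Proof.* Let $S_1=S$. Given $S_i$, let $D_i$ be its diameter and take two points at that distance. The open balls of radius $D_i/2$ around them are disjoint, so one contains at most half of $S_i$. Call its center $x_i$, and delete that ball to obtain $S_{i+1}$. This can be done for $i=1,\dots,s$, and it leaves a point $o$. All later points, including $o$, lie at distance between $D_i/2$ and $D_i$ from $x_i$. So Lemma 2.2 applies with $\lambda_i=D_i/2$ and $\lambda_o=0$.

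Put
$$p_i=\frac{\eta^2}{4sD_i^2},\qquad a_i=\frac1{40}\sqrt{p_i/N}.$$
The hypothesis gives $p_iN\ge1$, so $a_i\le p_i/2$. Let $Q_\sigma$ put mass $p_i+\sigma_ia_i$ on $x_i$ and the rest, which is at least $1/2$, on $o$. Adjacent members have $\chi^2\le16a_i^2/p_i=1/(100N)$. By Lemma 2.3, the family forces error of order $\sum_iD_ia_i\asymp\eta\sqrt{s/N}$.

Every member has $\mathbb E\rho(X,o)^2\le\eta^2$. Lemma 3.1 and the hypothesis give $\mathcal B_M\lesssim\eta\sqrt{m/n}$. ∎

### 5.2 The Privacy Term on the Line

**Lemma 5.2.** *Suppose $\varepsilon^2n\ge1$ and $H=\lfloor\frac1{12}\log(1/\varepsilon)\rfloor\ge10$. Some family on $[0,1]$ forces error $\Omega(H^{3/2}/(\varepsilon N))$ and has $\mathcal B_2\lesssim1/(\varepsilon n)$.*

*Proof.* Let $k=64^H$, $s=\lfloor H/10\rfloor$ and $q=1/(\varepsilon N)$. For $x\in\{0,\dots,11s\}^k$, let $Q_x$ put mass $qx_i$ on $i/k$ for $0\le i<k$, and the rest on $1$. Since $11sk\le k^2\le1/\varepsilon$, the mass away from $1$ is at most $1/(\varepsilon^2N)\le1$. Lemma 3.1 with $o=1$ gives $\mathcal B_2(Q_x)\lesssim1/(\varepsilon n)$.

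Let $F_x$ and $Y$ be the CDFs on $[0,1)$ of $Q_x$ and of the output, each divided by $q$. Suppose for contradiction that, for every $x$, with probability at least $3/4$,
$$\|Y-F_x\|_1\le s\sqrt H/6000.\tag{2}$$

*Quiet points.* A grid point $\tau=i/k$ lies in one 64-adic interval of each length $1,64^{-1},\dots,64^{-(H-1)}$. Call $\tau$ *quiet for $Z$* if $|h_I(Z)|\le s/64$ for at least half of these $H$ intervals. If $\tau$ is not quiet, the square function in Fact 2.1(c) exceeds $(s/128)\sqrt{H/2}$ on all of $[\tau,\tau+1/k)$. So if $\|Z\|_1\le s\sqrt H/6000$, at least $9/10$ of the grid points are quiet for $Z$.

*Flagged points.* If $\tau$ has relative position $\theta$ in $I$, then $h_I(\mathbf 1_{[\tau,1)})=2\min(\theta,1-\theta)$. Given a function $G$, mark those of the 64 children of $I$ that contain a relative position $\theta$ with
$$|h_I(G)/s-2\min(\theta,1-\theta)|\le1/64.$$
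Such positions lie in two intervals of length $1/64$, so at most four children are marked. Say that $G$ *flags* $\tau$ if $\tau$ lies in a marked child at $H/2$ or more levels. Two properties follow:

- If $\tau$ is quiet for $Z$, then $Z+s\mathbf 1_{[\tau,1)}$ flags $\tau$.
- Any fixed $G$ flags at most a fraction $2^H(4/64)^{H/2}=2^{-H}$ of the grid points, by a union bound over sets of levels.

*Planting an atom.* Draw $x$ uniformly from $\{0,\dots,10s-1\}^k$, and independently draw a uniform grid point $\tau=i/k$. Let $x'=x+se_i$, and let $\mathcal E$ be the event that $Y-F_x$ flags $\tau$.

If the algorithm runs on $Q_x$, then $Y-F_x$ is independent of $\tau$. Hence $\Pr[\mathcal E]\le2^{-H}$.

Suppose it runs on $Q_{x'}$. The law of $(x',\tau)$ is within total variation $1/10$ of the law of the independent pair $(x,\tau)$. By (2), $\tau$ is quiet for $Y-F_{x'}$ with probability at least $\frac34\cdot\frac9{10}-\frac1{10}>\frac12$. Since $Y-F_x=(Y-F_{x'})+s\mathbf 1_{[\tau,1)}$, we get $\Pr[\mathcal E]>1/2$.

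For fixed $x$ and $\tau$, the two samples can be coupled to differ in $Nsq=s/\varepsilon$ entries on average. They differ in more than $4s/\varepsilon$ entries with probability at most $1/4$. Group privacy, averaged over $x$ and $\tau$, now gives
$$\tfrac12<e^{4s}2^{-H}+\tfrac14.$$
This is false for $s\le H/10$ and $H\ge10$. So some member has rate at least $qs\sqrt H/6000$. ∎

### 5.3 Separated Sets

**Lemma 5.3.** *Let $S\subseteq\mathcal X$ have $k$ points, where $2\le k\le\varepsilon N$. Some family on $S$ forces error $\Omega(\operatorname{sep}(S)\,k/(\varepsilon N))$ and has*
$$\mathcal B_2\lesssim\operatorname{diam}(S)\Big(\sqrt{\frac{k}{\varepsilon Nn}}+\frac1{\varepsilon n}\Big).$$

*Proof.* Put mass $q=1/(\varepsilon N)$ on every point, and add the remaining mass to one point $o\in S$. Form $\lfloor k/2\rfloor$ disjoint pairs. Within each pair, move mass $q/200$ in the direction given by a sign. Adjacent members have total variation $q/100$, so Lemmas 2.2 and 2.3 give the first claim. The second follows from Lemma 3.1, since $\mathbb E\rho(X,o)^2\le kq\operatorname{diam}(S)^2$. ∎

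### 5.4 The Plane

Let $s=\lfloor(\log n)/40\rfloor$, $h_j=4^{-j}$ and $\eta=h_s\ge n^{-1/20}$. Let $o$ be the origin, and for $1\le j\le s$ put
$$E_j=h_j\cdot([3,4]\times[0,1]),\qquad p_j=\frac{\eta^2}{2h_j^2}.$$
These squares satisfy Lemma 2.2 with $\lambda_j=2h_j\ge\operatorname{diam}E_j$. Let $\mathcal F$ be the family of all distributions with mass $p_j$ on each $E_j$ and the remaining mass on $o$.

**Lemma 5.4.** *Let $n$ be large, $\varepsilon\ge n^{-1/3}$ and $m\le n^{1/10}$. Then $\mathcal F$ forces error $\Omega\big(s\eta\sqrt{(\log n+1/\varepsilon)/N}\big)$, and on $\mathcal F$,*
$$\mathcal B_M\lesssim\frac{\eta}{\sqrt n}\min\Big\{\sqrt{sm},\ s\sqrt{\log(2+m)}\Big\}.$$

*Proof. The privacy term.* Choose an even $k_j\in[\varepsilon Np_j,2\varepsilon Np_j]$, and take $k_j$ points of $E_j$ with separation $\Omega(h_j/\sqrt{k_j})$. Give each point mass $p_j/k_j\le1/(\varepsilon N)$. Pair the points within each square, and move a $1/200$ fraction of a point's mass within each pair according to a sign. By Lemmas 2.2 and 2.3, this forces error of order
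$$\sum_j\frac{p_jh_j}{\sqrt{k_j}}\asymp\frac{s\eta}{\sqrt{\varepsilon N}}.$$

*The empirical term.* Let $k=\lfloor\sqrt n\rfloor$. Swapping $x_i$ with $y_i$ preserves the law in Fact 2.1(b). So each $E_j$ contains fixed distinct points $x_{ji},y_{ji}$, $i\le k$, such that for uniform signs
$$\mathbb E_\sigma\Big\|\sum_i\sigma_{ji}(\delta_{x_{ji}}-\delta_{y_{ji}})\Big\|\gtrsim h_j\sqrt{k\log k}.$$
Let $Q_0\in\mathcal F$ give each of these points mass $q_j=p_j/(2k)\ge1/N$. For $v=(j,i)$, define
$$\mu_v=\tfrac1{40}\sqrt{q_j/N}\,(\delta_{x_{ji}}-\delta_{y_{ji}}),\qquad Q_\sigma=Q_0+\sum_v\sigma_v\mu_v.$$
Adjacent members have $\chi^2\le1/(100N)$. By Lemma 2.2 and a direct calculation,
$$T:=\mathbb E\Big\|\sum_v\sigma_v\mu_v\Big\|\gtrsim s\eta\sqrt{\frac{\log n}{N}},\qquad\sum_v\|\mu_v\|^2\lesssim\frac{s\eta^2}{N}=o(T^2).$$

Draw $\sigma$ uniformly. The likelihood factors over the pairs, so the signs are independent given the data. Their posterior means $b_v$ satisfy $\mathbb E|b_v|\le1/10$, because $\mathbb E|b_v|$ is the total variation between the laws of the data under $\sigma_v=1$ and under $\sigma_v=-1$.

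Generate the posterior as follows. Independently declare each $v$ *free* with probability $1-|b_v|$ and give it a fair sign. Otherwise set $\sigma_v=\operatorname{sign}(b_v)$. Let $U$ be the set of free indices, $Z=\sum_{v\in U}\sigma_v\mu_v$, and $T_U=\mathbb E[\|Z\|\mid U]$.

The contraction principle gives $T_U\le T$. Jensen's inequality over $U$, followed by contraction, gives $\mathbb ET_U\ge0.9T$. Hence $T_U\ge T/2$ with probability at least $0.8$. Given $U$, the Efron–Stein inequality bounds the variance of $\|Z\|$ by $\sum_v\|\mu_v\|^2$. So $\|Z\|\ge T/4$ with probability at least $0.8-o(1)$.

Given the data, $U$ and the algorithm's coins, the error is $\|\nu+Z\|$ for a fixed $\nu$, and $Z$ is symmetric. One of $\|\nu+Z\|$ and $\|\nu-Z\|$ is at least $\|Z\|$. The error is therefore at least $T/4$ with probability at least $0.4-o(1)>1/4$.

*The benchmark.* On $\mathcal F$ we have $\mathbb E\rho(X,o)^2\lesssim s\eta^2$. Also $m/(\varepsilon n)\le\eta/\sqrt n$. Lemma 3.1 gives the first bound.

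For the second bound we return to (1). Rescale the restriction of $f/h_j$ to $E_j$ into a 1-Lipschitz function on the unit square, bounded by 5. Its coefficients in the orthonormal cosine basis $\{e_\xi\}$ satisfy $\sum_\xi(1+|\xi|^2)c_\xi^2\lesssim1$. Its Fejér mean of order $K=\lceil m\rceil+1$ only shrinks these coefficients, and approximates it uniformly within $O((\log K)/K)=O(m^{-1/2})$.

Scale back and write $f=f'+f''$, where $f'$ consists of the Fejér means and both parts vanish at $o$. Let $e_{j,\xi}$ be $e_\xi$ transplanted to $E_j$ and set to zero elsewhere. By Cauchy–Schwarz,
$$\mathbb E\max_f|(\hat Q-Q)f'|\lesssim\sum_jh_j\Bigg(\sum_{\xi\in\{0,\dots,K\}^2}\frac{\mathbb E|(\hat Q-Q)e_{j,\xi}|^2}{1+|\xi|^2}\Bigg)^{1/2}\lesssim\sum_jh_j\sqrt{\frac{p_j\log K}{n}}.$$
This is $O(s\eta\sqrt{\log(2+m)/n})$. Each $f''$ is bounded and has second moment $O(s\eta^2/m)$. By Fact 2.1(d), these parts contribute $O(\eta\sqrt{s/n})$. ∎

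### 5.5 Proof of the Lower Bounds

On the line, apply Lemma 5.1 to $\lceil n^{1/10}\rceil$ equally spaced points spanning $[0,1]$. For $M\le n$ this gives $\alpha^*\gtrsim\sqrt{\log n/(Lm)}$. For $M=2$, Lemma 5.2 gives $\alpha^*\gtrsim\log^{3/2}(1/\varepsilon)/L$. When $H<10$, that bound follows from $\alpha^*\ge1$.

In the plane, Lemma 5.4 gives all the stated bounds.

For $d\ge3$, apply Lemma 5.3 to $\lfloor\varepsilon N\rfloor$ points with separation $\Omega((\varepsilon N)^{-1/d})$. The forced error is $\Omega((\varepsilon N)^{-1/d})$ and the benchmark is $O(n^{-1/2})$.

In each case the forced error is $\Omega(n^{-2})$, so $\gamma$ is negligible. This proves the lower bounds in Theorems 1.1 and 1.2. Those in Theorem 1.3 are Lemma 5.3 with $N=n$ and Lemma 5.1 with $S=\mathcal X$. ∎

## 6 An $\varepsilon$-DP Algorithm with the Optimal Ratio

We split the data into two halves, and in this section $N=\lfloor Ln/2\rfloor$. Let $D=\operatorname{diam}\mathcal X$ and $r_{\min}=D2^{-(J-1)}$. Here $J$ is the least integer with $r_{\min}\le\gamma/4$ for a cube, or with $r_{\min}<\operatorname{sep}(\mathcal X)/2$ for a finite space. Thus $J=O(\log n)$ or $J=O(\log\Delta)$, respectively.

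### 6.1 Finding a Center

**Lemma 6.1.** *Under the sample size assumptions of Theorems 1.1 and 1.3, an $\varepsilon$-DP algorithm on $N$ samples returns $(o,r)$ such that the following holds with probability at least $0.95$. We have $P(B(o,r))\ge1/2$, and either $r=r_{\min}$ or $r$ is $\kappa$-tight. Here $\kappa=4$ for a cube and $\kappa=O(\log\Delta)$ for a finite space.*

*Proof.* Let $\mathcal Y$ be an $(r_{\min}/4)$-net of the cube of size $n^{O(1)}$, or the whole finite space. For each radius $D2^{-i}$, $0\le i<J$, use the exponential mechanism to select a ball of nearly maximal empirical mass centered in $\mathcal Y$. Release its mass with Laplace noise. Give each of these $2J$ steps the budget $\varepsilon/(2J)$. Return the smallest selected ball whose released mass is at least $5/8$.

Since $\varepsilon N$ exceeds a large multiple of $J\log(J|\mathcal Y|)$, all sampling, selection and release errors are at most $1/50$ with probability $0.95$. Then the radius $D$ qualifies, and the returned ball has mass at least $1/2$. If $r>r_{\min}$, every ball of radius $r/2$ centered in $\mathcal Y$ has mass below $3/4$.

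In the cube, cover $B(o,r)$ by $O(1)$ balls of radius $r/4$ centered in $\mathcal Y$. One of them has constant mass. The complement of the concentric ball of radius $r/2$ has mass at least $1/4$, so $r$ is 4-tight.

In a finite space we use region growing [LR99]. Weight the points by $P$ plus the uniform distribution, and let $h=r/(C'\log\Delta)$ for a large constant $C'$. Among the remaining points, grow a ball from any point in steps of $h$, until one more step would increase its weight by a factor of at most $33/32$. Make this ball a cluster, delete the ball one step larger, and repeat.

Growth stops within $O(\log\Delta)$ steps, so each cluster has radius at most $r/2$ and mass below $3/4$. The clusters are $h$-separated and have total $P$-mass at least $15/16$. They can therefore be split into two groups, each of mass at least $1/8$. ∎

### 6.2 Estimating the Annuli

Use the regions $A_1,\dots,A_J$ of Section 3.2, and let $P_j=P|_{A_j}-p_j\delta_o$. Then $P=\delta_o+\sum_jP_j$. Define $\hat P_j$ in the same way from the empirical measure $\hat P$ of the second half of the data.

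Let $K_0=1$. For $\ell\ge1$, let $K_\ell$ be the largest size of an $R2^{-\ell}$-separated subset of a ball of radius $R$, over all $R$.

The *net tree* of depth $H$ on $A_j$ has one point of $A_j$ at level 0, whose parent is $o$. Level $\ell\ge1$ is a maximal $r_j2^{-\ell}$-separated subset of $A_j$, and each of its nodes has a nearest node of the previous level as parent. An edge from level $\ell$ to its parent has length at most $4r_j2^{-\ell}$. Assign each point of $A_j$ to a nearest node of level $H$ and to all ancestors of that node. This rounding moves a point by at most $2r_j2^{-H}$.

Choose budget shares $\beta_0,\dots,\beta_H$ summing to 1, and a cost $S_H$, as follows:
$$\text{on the line: }\ \beta_\ell=\frac1{H+1},\ \ S_H=(H+1)^{3/2};\qquad\text{otherwise: }\ \beta_\ell\propto\sqrt{K_\ell2^{-\ell}},\ \ S_H=\Big(\sum_{\ell\le H}\sqrt{K_\ell2^{-\ell}}\Big)^2.$$
Define
$$\psi(u)=\min_{0\le H\le\lceil\log N\rceil}\big(u2^{-H}+S_H\big).$$
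This function is concave and increasing, and $\psi(u)\le u+1$.

**Algorithm 1.**

1. Obtain $(o,r)$ from the first half of the data by Lemma 6.1. Let $\mathcal J=\{1,\dots,J\}$, omitting $1$ if $r=r_{\min}$.
2. For $j\in\mathcal J$, let $u_j=\varepsilon N\hat P(A_j)$ and release $\tilde u_j=u_j+\mathrm{Lap}(4)$. Keep $j$ if $A_j\neq\emptyset$ and $\tilde u_j\ge2t$, where $t=4\ln(20J)$.
3. For each kept $j$, build the net tree whose depth attains $\psi(\tilde u_j)$. Let $\hat P(v)$ be the empirical mass assigned to a node $v$, let $\ell(v)$ be its level, and set
$$\nu_j=\sum_v\Big(\hat P(v)+\mathrm{Lap}\Big(\frac4{\varepsilon N\beta_{\ell(v)}}\Big)\Big)\big(\delta_v-\delta_{\mathrm{parent}(v)}\big).$$
For all other $j$, set $\nu_j=0$.
4. Output a distribution nearest to $\delta_o+\sum_j\nu_j$ in the norm $\|\cdot\|$.

A sample lies in one region and contributes to one node per level. Steps 2 and 3 are therefore each $\varepsilon/2$-DP under replacement. Step 1 uses separate data, so the algorithm is $\varepsilon$-DP.

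Let $e(p)$ be any function such that $\mathbb E\|\hat P_j-P_j\|\lesssim r_je(p_j)$ whenever $p_j\ge1/N$.

**Lemma 6.2.** *With probability at least $3/4$, the conclusion of Lemma 6.1 holds and the error of Algorithm 1 is at most*
$$\gamma+O\Bigg(\sum_{j\in\mathcal J}r_j\min\Big\{p_j,\ e(p_j)+\frac{t+\psi(\varepsilon Np_j)}{\varepsilon N}\Big\}\Bigg).\tag{3}$$

*Proof.* Condition on a successful $(o,r)$. If region 1 is omitted, then $\|P_1\|\le\gamma/2$ in a cube and $P_1=0$ in a finite space. With probability at least $0.95$, all the noise variables in Step 2 are at most $t$ in absolute value. Condition on this event too. It is independent of the data.

If $j$ is not kept, then $u_j\le3t$ and $\|\nu_j-\hat P_j\|\le r_ju_j/(\varepsilon N)$.

If $j$ is kept, then $u_j\ge t\ge1$, and $u_j$ is within a factor 2 of $\tilde u_j$. Without noise, $\nu_j$ telescopes to the rounded version of $\hat P_j$, at a cost of at most $2r_ju_j2^{-H}/(\varepsilon N)$.

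The noise has expected norm $O(r_jS_H/(\varepsilon N))$. Off the line, this is the triangle inequality over the edges. On the line, each point is crossed by $O(1)$ edges per level. The CDF of the noise thus has standard deviation $O((H+1)^{3/2}/(\varepsilon N))$ at each point, and it vanishes outside an interval of length $2r_j$.

In both cases, the expectation of $\|\nu_j-\hat P_j\|$ given the data is
$$O\Big(\frac{r_j}{\varepsilon N}\min\{u_j,\ t+\psi(u_j)\}\Big).$$
By concavity, averaging over the data replaces $u_j$ by $\varepsilon Np_j$. Add the sampling error $\mathbb E\|\hat P_j-P_j\|$, which is also at most $2r_jp_j$. Apply Markov's inequality with failure probability $0.1$. Step 4 at most doubles the error. ∎

### 6.3 Proof of the Upper Bounds

Suppose that, for some $a,b\ge1$ and all $p\ge1/(\varepsilon N)$,
$$e(p)+\frac{t+\psi(\varepsilon Np)}{\varepsilon N}\lesssim a\sqrt{\frac pN}+\frac b{\varepsilon N}.\tag{4}$$
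Then each minimum in (3) is at most a constant times $\min\{p_j,a\sqrt{p_j/N}\}+\min\{p_j,b/(\varepsilon N)\}$. Comparing term by term with Lemma 3.2 gives
$$\alpha^*\lesssim\kappa\Big(1+a\sqrt{\frac{\lceil J/\lfloor m\rfloor\rceil}{L}}+\frac bL\Big).\tag{5}$$

For a cube, condition on the number of samples in $A_j$, and apply Fact 2.1(a) and Jensen's inequality. The fluctuation of $\hat P(A_j)$ adds at most $r_j\sqrt{p_j/N}$. So we may take $e(p)$ to be $\sqrt{p/N}$ for $d=1$, $\sqrt{p\log n/N}$ for $d=2$, and $p(pN)^{-1/d}$ for $d\ge3$. Also $K_\ell\lesssim2^{d\ell}$. Below, $u=\varepsilon Np\ge1$, so that $\sqrt{\varepsilon u}/(\varepsilon N)=\sqrt{p/N}$.

**The line.** Taking $2^H\asymp u$ gives
$$\psi(u)\lesssim\log^{3/2}(2+u)\lesssim\log^{3/2}(2/\varepsilon)+\sqrt{\varepsilon u}.$$
So (4) holds with $a=1$ and $b=t+\log^{3/2}(2/\varepsilon)$. Since $t=O(\log\log n)$, the bound (5) proves the case $d=1$ of Theorems 1.1 and 1.2.

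**The plane.** For $d\ge2$, taking $2^H\asymp u^{1/d}$ gives $\psi(u)\lesssim u^{1-1/d}$. For $d=2$, (4) therefore holds with $a=\sqrt{\log n+1/\varepsilon}$ and $b=t$. When $M\le n$, the middle term of (5) dominates $t/L$. This proves the case $d=2$ of both theorems.

**Dimension $d\ge3$.** By the second bound of Lemma 3.2, the indices with $p_j\le1/(\varepsilon n)$ and all the terms involving $t$ contribute $O((1+t/L)\mathcal B_2(P))$ to (3). What remains is at most a constant times
$$(\varepsilon N)^{-1/d}\sum_{j:\ p_j>1/(\varepsilon n)}r_jp_j^{1-1/d}.$$
For each such $j$, Lemma 3.2 applied to $\{j\}$ gives $r_j\sqrt{p_j}\lesssim\sqrt n\,\mathcal B_2(P)$. Group the indices by the integer $i\ge0$ with $2^{-i-1}<p_j\le2^{-i}$. The radii in a group sum to at most twice the largest one. Hence
$$\sum_jr_jp_j^{1-1/d}\lesssim\sqrt n\,\mathcal B_2(P)\sum_{i\ge0}2^{-i(1/2-1/d)}\lesssim\sqrt n\,\mathcal B_2(P).$$
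Since $t/L\lesssim\sqrt n/(\varepsilon Ln)^{1/d}$, this completes Theorem 1.1.

**Finite spaces.** Here $L=1$, so $u\le\varepsilon n$. By the definition of $\Phi$, every integer $1\le k\le\min\{K_\ell,\varepsilon n\}$ satisfies
$$k2^{-\ell}\le2\Phi\,(1+\sqrt{\varepsilon k}),\qquad\sqrt k\,2^{-\ell}\le2\Phi.\tag{6}$$
Let $H\le\lceil\log N\rceil$ be the largest level with $K_H\le u$. If $H=\lceil\log N\rceil$, then $u2^{-H}\le1$. Otherwise apply (6) at level $H+1$ with $k=\lfloor u\rfloor$. Either way, $u2^{-H}\lesssim\Phi(1+\sqrt{\varepsilon u})$. Applying (6) with $k=K_\ell$ at the levels $\ell\le H$ then gives
$$\psi(u)\lesssim\Phi\,(1+\sqrt{\varepsilon u})\log^2n.$$
Rounding both $P_j$ and $\hat P_j$ on the same tree, and using Cauchy–Schwarz at each level, shows that we may take
$$e(p)=p2^{-H}+\sum_{\ell\le H}2^{-\ell}\sqrt{\frac{K_\ell\,p}{N}}\lesssim\Phi\log n\,\Big(\sqrt{\frac pN}+\frac1{\varepsilon N}\Big).$$
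So (4) holds with $a=\Phi\log^2n$ and $b=a+t$. Since $\kappa$ and $J$ are $O(\log\Delta)$, the bound (5) completes Theorem 1.3. ∎
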